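# Minimax-Optimal Single-Head Linear Transformers Must Run EAGLE

Claude

*Autonomous unpublished manuscript*

## Abstract

Lutz et al. (2025) observed that linear transformers trained to fill in a masked block of a low-rank matrix acquire almost block-scalar weights, which run an iteration they call EAGLE. We prove that optimality forces this structure. For one hidden entry and a visible block of spectral norm at most one, the smallest normalized worst-case error of a depth-$L$ linear transformer is exactly $3^{-L}$, whatever its width and number of heads. With one head, no extra width, prompts of rank up to $s\ge2$ and any $L\ge2$, the optimal weights are unique up to rescaling and unused entries. They run EAGLE with both normalized step sizes equal to $4/3$. The same holds for the mean-squared loss under a rotation-invariant prior with independent arcsine singular values. On square Gaussian prompts, as the dimension grows, these weights are optimal within a factor $1+3^{-L}/2$. There we prove a partial converse: a single-head model with bounded weights and no extra width that does as well has nearly scalar query–key matrices, once they are pulled back through the preceding value matrices.

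## 1 Introduction

Trained transformers often appear to execute numerical algorithms. Lutz, Gangrade, Daneshmand and Saligrama (2025) give a clean example. They train an attention-only linear transformer on masked low-rank matrices and inspect its weights. One head per layer suffices, the weights are nearly multiples of the identity on each block, and the step sizes are constant after normalization by the largest spectral norm in a batch. They name the resulting iteration EAGLE and prove that it converges for suitable step sizes.

A convergence proof does not explain why this iteration appears. Each layer has order $n^2$ free parameters, and EAGLE uses two. This leaves a basic question.

> *Among all weights of a deep linear transformer, which are best, and do they have to be EAGLE?*

**An Exact Answer at Every Depth:** We solve this nonconvex problem for two objectives: the worst-case error, and a mean-squared error. No symmetry, sparsity or weight tying is imposed. The best polynomial of the degree available to the transformer turns out to be computed by EAGLE. Our main step shows that a single-head transformer without extra width has no other way to compute it.

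**Summary of Contributions.** All results concern one hidden entry.

- *Optimal value and predictor:* For both objectives the optimum at depth $L$ is $3^{-L}$. It is attained by a unique predictor, and extra heads or width do not improve it.
- *Optimal weights:* With one head, no extra width, $L\ge2$ and rank bound at least two, every global minimizer has EAGLE weights with explicit step sizes.
- *Gaussian prompts:* In the square, high-dimensional limit, these weights are optimal within a factor $1+3^{-L}/2$. For bounded single-head weights that do as well, the pulled-back query–key matrix of layer $\ell$ has squared relative distance at most $3^{-(L-\ell+1)}$ from a scalar matrix.

## 2 Related Work

*Optima of linear transformers.* Global minimizers for in-context regression are known for one layer (Ahn et al., 2023; Mahankali et al., 2024; Zhang et al., 2024). For deeper models, Ahn et al. work in sparse parametrizations, where they obtain a two-layer optimum and critical points at general depth. Gatmiry et al. (2024) characterize minimizers of a looped model that leaves the covariates fixed. We know of no earlier description of all global minimizers, over unrestricted weight matrices, at every depth.

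*The update rule.* The iteration appears as GD++ in von Oswald et al. (2023). Vladymyrov et al. (2024) and Lutz et al. (2025) prove second-order convergence for chosen step sizes. These results do not compare it with all other weights.

*Links to classical numerical algorithms.* Our optimal polynomial is the Chebyshev polynomial of Nemirovsky's (1992) theory of linear equations. Optimal average-case polynomials are studied by Pedregosa and Scieur (2020). Chen and Chow (2014) and Amsel et al. (2025) optimize the scalar coefficients of Newton–Schulz iterations. The degree bound $3^L$ is standard; see Proposition 15 of arXiv:2612.06913. We claim no novelty for these ingredients.

*Identifiability.* Henry et al. (2025) study generic weights of linear attention without skip connections, and Konda (2026) studies normalized attention. Generic results do not cover EAGLE, whose weights are highly symmetric. Our last step recovers an inner polynomial from the top coefficients of a composition, an idea from polynomial decomposition (Kozen and Landau, 1989).

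## 3 Method

**Block Completion Setup.** Fix $2\le s\le\min(d,n)$. A *consistent prompt* is

$$
X=\begin{bmatrix}A&C\\ b^\top&D\end{bmatrix},\qquad b=A^\top u,\quad C=Av,\quad D=u^\top Av,
$$

where $A\in\mathbb R^{d\times n}$ has rank at most $s$. The scalar $D$ is hidden. We write $S=A^\top A$ and, for depth $L$,

$$
m=3^L,\qquad t=(m-1)/2 .
$$

**Linear-attention transformer.** Let $Z_0$ be $X$ with $D$ replaced by zero, and let $Y_\ell$ be the first $d$ rows of $Z_\ell$. A *plain* transformer computes

$$
Z_\ell=Z_{\ell-1}+Z_{\ell-1}Q_\ell\,Y_{\ell-1}^\top Y_{\ell-1}V_\ell,\qquad \ell=1,\dots,L, \tag{1}
$$

with arbitrary $Q_\ell,V_\ell\in\mathbb R^{(n+1)\times(n+1)}$. This is the single-head model of Lutz et al., whose weight products $W_{QK,\ell},W_{VP,\ell}$ are our $Q_\ell,V_\ell$. Following Ahn et al., the prediction is minus the bottom-right entry of $Z_L$.

A *general* transformer may have any number of heads, any fixed masks, an affine embedding into any width, and an affine readout. Each layer is cubic, so its prediction $f(A,b,C)$ is a polynomial of degree at most $m$.

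**EAGLE weights.** Let $J=\operatorname{diag}(I_n,0)$. A plain transformer *has EAGLE weights* with step sizes $\eta_\ell,\gamma_\ell$ if, for some $h_\ell\ne0$,

$$
Q_\ell=h_\ell J,\qquad V_\ell=-h_\ell^{-1}\operatorname{diag}(\eta_\ell I_n,\gamma_\ell). \tag{2}
$$

The first $n$ columns of $V_L$ never affect the prediction, so we leave them, and $\eta_L$, unconstrained. With weights (2), a layer performs the simultaneous updates

$$
\begin{aligned}
A&\leftarrow A-\eta AA^\top A, & b&\leftarrow b-\eta A^\top Ab,\\
C&\leftarrow C-\gamma AA^\top C, & \hat D&\leftarrow\hat D+\gamma\, b^\top A^\top C .
\end{aligned}
$$

*Chebyshev EAGLE* is the choice $\eta_\ell=\gamma_\ell=\frac43\,9^{\ell-1}$.

**Objectives.** Fix any $\kappa\in[3^L,\infty]$. The *worst-case error* is

$$
\operatorname{Err}(f)=\sup\frac{|f(A,A^\top u,Av)-u^\top Av|}{\|u\|\,\|v\|}.
$$

The supremum is over nonzero $u,v$ and all $A$ of rank at most $s$ whose nonzero singular values lie in $[1/\kappa,1]$.

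For the mean-squared objective, draw uniformly random orthonormal frames $(u_i)_{i\le s}$ and $(v_i)_{i\le s}$, angles $\phi_i$ uniform on $(-\pi/2,\pi/2)$, and standard Gaussians $\beta_i,\nu_i$, all independently. With $\sigma_i=\sin\phi_i$, put

$$
A=\sum_i\sigma_iu_iv_i^\top,\quad b=\sum_i\beta_iv_i,\quad C=\sum_i\sigma_i\nu_iu_i,\quad D=\sum_i\beta_i\nu_i .
$$

The *arcsine risk* is $\operatorname{Risk}(f)=\mathbb E(f-D)^2/s$.

## 4 Emergent Algorithm

**One optimum, two objectives.** Our main result is the following. All proofs are in Appendix A.

**Theorem 1.** *Let $\mathcal L$ be either $\operatorname{Err}$ or $\operatorname{Risk}$, as defined in §3.*

*(a) Every general transformer of depth $L\ge1$ has $\mathcal L\ge3^{-L}$. Equality holds if and only if it agrees with Chebyshev EAGLE on all consistent prompts.*

*(b) A plain transformer of depth $L\ge2$ has $\mathcal L=3^{-L}$ if and only if it has Chebyshev EAGLE weights.*

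Part (b) rests on a statement that involves no loss function.

**Theorem 2.** *Let $L\ge2$, and let $q$ be a real polynomial of degree exactly $t-1$. If a plain transformer of depth $L$ predicts $b^\top q(S)A^\top C$ on all consistent prompts of rank at most two, then it has EAGLE weights for some step sizes.*

Thus every spectral filter that uses the full degree of a plain transformer is computed by EAGLE weights.

*Mechanism.* On a rank-one context, the leading term of the prediction is a product of linear and quadratic forms. Unique factorization identifies each of them. This leaves a change of basis between layers undetermined. The skip connections remove that freedom, because a layer's own skip connection affects the output at a higher degree than any later one does. The layers can therefore be identified in order.

**Take-away.** For Chebyshev EAGLE, the worst-case spectral norm of $A_{\ell-1}$ is $3^{-(\ell-1)}$. Its step sizes are therefore $4/3$ divided by the square of that norm. Theorem 1 thus reproduces three features reported by Lutz et al.: one head suffices, the weights are block-scalar, and the normalized step sizes do not depend on the layer. It does not reproduce their fitted constants, about $1$ and $1.9$, which come from a different training distribution.

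## 5 Evaluation of EAGLE on Gaussian Prompts

We now take the usual in-context regression distribution with $d=n$. Let $A$ have independent $\mathcal N(0,\frac1{4n})$ entries, so that its singular values asymptotically fill $[0,1]$. Independently draw $v\sim\mathcal N(0,I_n/n)$ and $b\sim\mathcal N(0,I_n)$. Set $C=Av$ and $D=b^\top v$, and write $\mathcal R_n(f)=\mathbb E(f-D)^2$.

For a plain transformer, define

$$
\mathcal V_0=I,\qquad \mathcal V_\ell=V_1\cdots V_\ell,\qquad H_\ell=\mathcal V_{\ell-1}Q_\ell\mathcal V_{\ell-1}^\top .
$$

Thus $H_\ell$ is the query–key matrix pulled back through the preceding value matrices, and $H_1=Q_1$. Let $\bar H_\ell$ be its top-left $n\times n$ block, and let $\tau_\ell=\operatorname{tr}(\bar H_\ell)/n$.

**Theorem 3.** *Fix $L$ and let $n\to\infty$.*

*(a) Every sequence of general depth-$L$ transformers has $\liminf\mathcal R_n\ge 2/(m+1)$. Chebyshev EAGLE has $\mathcal R_n\to(2m-1)/m^2$, which exceeds this bound by a factor smaller than $1+1/(2m)$.*

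*(b) Consider plain transformers with $\|Q_\ell\|_2,\|V_\ell\|_2\le R$ for a fixed $R$, and with $\limsup\mathcal R_n\le(2m-1)/m^2$. For all large $n$, every $\tau_\ell$ is nonzero and*

$$
\sum_{\ell=1}^L3^{L-\ell}\,\frac{\|\bar H_\ell-\tau_\ell I\|_F^2}{\|\tau_\ell I\|_F^2}\le\frac13 .
$$

*In particular, this holds for global minimizers over such weights when $R\ge3^L$.*

*Mechanism.* Chebyshev EAGLE misses the lower bound by less than a quarter of the energy in the top orthogonal coefficient of the best polynomial. A competitor must therefore keep that coefficient nearly aligned with the optimal one. The squared alignment is a product in which layer $\ell$ contributes $3^{L-\ell}$ factors.

## 6 Conclusions

For worst-case completion, and for the mean-squared loss under the arcsine prior, a deep single-head linear transformer has essentially one optimal setting of its weights. That setting is EAGLE. Any training procedure that reaches the global optimum must find it.

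*Limitations.* We treat one hidden entry in the centralized regime and do not analyze training dynamics. The worst-case result needs $\kappa\ge3^L$, so it does not cover the high-accuracy phase on well-conditioned data. With several heads we determine the optimal predictor but not the weights. On Gaussian prompts we determine neither the exact minimizer nor the individual value matrices.

## References

- K. Ahn, X. Cheng, H. Daneshmand, S. Sra. Transformers learn to implement preconditioned gradient descent for in-context learning. NeurIPS, 2023.
- N. Amsel, D. Persson, C. Musco, R. Gower. The Polar Express. arXiv, 2025.
- Z. Bai, J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.
- J. Chen, E. Chow. A stable scaling of Newton–Schulz for improving the sign function computation of a Hermitian matrix. Preprint, 2014.
- K. Gatmiry, N. Saunshi, S. Reddi, S. Jegelka, S. Kumar. Can looped transformers learn to implement multi-step gradient descent for in-context learning? ICML, 2024.
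- N. Henry, G. L. Marchetti, K. Kohn. Geometry of lightning self-attention: identifiability and dimension. ICLR, 2025.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge, 1997.
- P. V. Konda. The identifiability and observability of deep normalized attention. arXiv:2610.09620, 2026.
- D. Kozen, S. Landau. Polynomial decomposition algorithms. J. Symbolic Computation, 1989.
- *Lie generation and optimal-depth representation for unnormalized linear attention.* arXiv:2612.06913, 2026.
- P. Lutz, A. Gangrade, H. Daneshmand, V. Saligrama. Linear transformers implicitly discover unified numerical algorithms. arXiv:2509.19702, 2025.
- A. Mahankali, T. Hashimoto, T. Ma. One step of gradient descent is provably the optimal in-context learner with one layer of linear self-attention. ICLR, 2024.
- A. Nemirovsky. Information-based complexity of linear operator equations. J. Complexity, 1992.
- F. Pedregosa, D. Scieur. Acceleration through spectral density estimation. ICML, 2020.
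- M. Vladymyrov, J. von Oswald, M. Sandler, R. Ge. Linear transformers are versatile in-context learners. NeurIPS, 2024.
- J. von Oswald et al. Transformers learn in-context by gradient descent. ICML, 2023.
- R. Zhang, S. Frei, P. Bartlett. Trained transformers learn linear models in-context. JMLR, 2024.

## A Theoretical Analyses

### A.1 The Optimal Predictor

***Useful Definitions.*** Define an odd polynomial $\chi_L$ of degree $m$ and an even polynomial $r_L$ by

$$
\chi_L(\sin\phi)=\frac{\sin m\phi}{m},\qquad r_L(x)=\frac{\chi_L(x)}x .
$$

Then $r_L(0)=1$. The triple-angle formula gives

$$
\chi_\ell=\chi_{\ell-1}-\tfrac43\,9^{\ell-1}\chi_{\ell-1}^3,\qquad r_L(x)=\big(1-\tfrac43x^2\big)\,r_{L-1}\big(3\chi_1(x)\big). \tag{3}
$$

Odd polynomials act on matrices through their singular values.

Run Chebyshev EAGLE on a consistent prompt. Induction using (3) gives

$$
A_\ell=\chi_\ell(A),\quad b_\ell=A_\ell^\top u,\quad C_\ell=A_\ell v,\quad \hat D_\ell=u^\top(A-A_\ell)v .
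$$

Its prediction is therefore

$$
u^\top\big(A-\chi_L(A)\big)v=b^\top q_L(S)A^\top C,\qquad q_L(x^2)=\frac{1-r_L(x)}{x^2}, \tag{4}
$$

and $q_L$ has degree exactly $t-1$.

**Proof of Theorem 1(a), worst-case error.** The predictor (4) has error at most $1/m$, because $|\chi_L|\le1/m$ on $[-1,1]$. Its error equals $1/m$, as the singular value $1$ shows. It remains to prove that any polynomial $f$ of degree at most $m$ with $\operatorname{Err}(f)\le1/m$ agrees with (4).

For admissible $A$, the polynomial $f(A,A^\top u,Av)$ is bounded by a constant times $\|u\|\|v\|$. Scaling $u$ and $v$ separately shows that it is bilinear. It thus equals the part of $f$ that is bilinear in $(b,C)$. Write this part as $b^\top N(A)C$, where $\deg N\le m-2$. Then

$$
E(A)=A-AN(A)A\quad\text{satisfies}\quad\|E(A)\|_2\le1/m .
$$

Write $A=\sum_{j\le s}\sigma_ju_jv_j^\top$, and vary $\sigma_i=\sigma$ with everything else fixed. The polynomial $p(\sigma)=u_i^\top E(A)v_i$ has degree at most $m$, with $p(0)=0$ and $p'(0)=1$. Hence $\chi_L-p=\sigma^2g(\sigma)$, where $\deg g\le m-2$.

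Consider the $m+1$ points

$$
x_k=\sin\frac{(2k+1)\pi}{2m},\qquad -t-1\le k\le t .
$$

They satisfy $|x_k|\ge1/m\ge1/\kappa$, so they are admissible values of $\sigma$. Since $\chi_L(x_k)=(-1)^k/m$, we have $(-1)^kg(x_k)\ge0$. The order-$m$ divided difference of $g$ at these points is zero, and its weights alternate in sign. Every $g(x_k)$ must therefore vanish, so $p=\chi_L$.

At $\sigma=x_k$, the pair $(u_i,v_i)$ now attains the norm bound on $E(A)$. This forces $E(A)v_i=\chi_L(\sigma)u_i$. Both sides have degree at most $m$ in $\sigma$, so the equality holds for all $\sigma$. Also, $E(A)$ vanishes on $\ker A$. Thus $E(A)=\chi_L(A)$ for admissible $A$.

For fixed frames, the agreement of $f$ with (4) is now a polynomial identity on an open set of singular values. It extends to all consistent prompts. ∎

**Proof of Theorem 1(a), arcsine risk.** Condition on the frames and on all $\sigma_j$. The variables $\beta_i\nu_i$ are orthonormal, so Bessel's inequality gives

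$$
\mathbb E_{\beta,\nu}(D-f)^2\ge\sum_i\rho_i^2,\qquad \rho_i=1-\mathbb E_{\beta,\nu}[f\beta_i\nu_i].
$$

By Gaussian integration by parts, $\mathbb E_{\beta,\nu}[f\beta_i\nu_i]$ equals $\sigma_i$ times the mean of a second derivative of $f$. As a function of $\sigma_i$, therefore, $\rho_i$ is a polynomial of degree at most $m-1$ with value $1$ at zero.

Its even part, evaluated at $\sin\phi$, has the form $\sum_{|j|\le t}c_je^{2\mathrm ij\phi}$ with $\sum_jc_j=1$. Its even and odd parts are orthogonal. Hence

$$
\mathbb E_{\sigma_i}\rho_i^2\ge\sum_{|j|\le t}|c_j|^2\ge\frac1m .
$$

Equality requires that the odd part vanish and that every $c_j=1/m$. This says exactly that $\rho_i=r_L(\sigma_i)$.

Thus $\operatorname{Risk}(f)\ge1/m$, with equality if and only if $D-f=\sum_ir_L(\sigma_i)\beta_i\nu_i$ almost surely. This is the predictor (4). Continuity and polynomial extension give agreement on all consistent prompts. ∎

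### A.2 From the Predictor to the Weights

***Useful Definitions.*** Let $e$ be the last basis vector of $\mathbb R^{n+1}$, and let $P=[I_n\ \ 0]$. Put $G_\ell=Y_\ell^\top Y_\ell$ and $T_\ell=I+Q_\ell G_{\ell-1}V_\ell$. By (1),

$$
Z_\ell=Z_{\ell-1}T_\ell,\qquad G_\ell=T_\ell^\top G_{\ell-1}T_\ell .
$$

The prediction is $b^\top w(G_0)$, where $w=-PT_1\cdots T_Le$. Recall $\mathcal V_\ell$ and $H_\ell$ from §5.

**Lemma 4.** *The product $T_1\cdots T_L$ has degree at most $t$ in $G=G_0$. Its part of degree $t$ is*

$$
Q_1\,G\,M_1\,G\cdots M_{t-1}\,G\,\mathcal V_L ,
$$

*where the list $Q_1,M_1,\dots,M_{t-1}$ consists of $3^{L-\ell}$ copies of $H_\ell$ or $H_\ell^\top$ for each $\ell$.*

*Proof.* Let $\Pi_\ell=T_1\cdots T_\ell$. Then

$$
\Pi_{\ell+1}=\Pi_\ell+\Pi_\ell Q_{\ell+1}\Pi_\ell^\top G\,\Pi_\ell V_{\ell+1}.
$$

By induction, $\Pi_\ell$ has degree at most $(3^\ell-1)/2$, and its part of that degree is $Q_1N_\ell\mathcal V_\ell$, where

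$$
N_1=G,\qquad N_{\ell+1}=N_\ell H_{\ell+1}N_\ell^\top Q_1^\top G\,Q_1N_\ell .
$$

Each step triples the count of every existing factor in $Q_1N_\ell$, including $Q_1=H_1$, and adds one copy of $H_{\ell+1}$. ∎

Write $y=(a,c)\in\mathbb R^n\times\mathbb R$. For $G=yy^\top$, the leading part of $T_1\cdots T_Le$ is $Q_1y\,\varphi(y)$, where

$$
\varphi(y)=(y^\top\mathcal V_Le)\,(y^\top H_1y)^{3^{L-1}-1}\prod_{\ell=2}^L(y^\top H_\ell y)^{3^{L-\ell}} . \tag{5}
$$

In this case $G_\ell=y_\ell y_\ell^\top$, where $y_0=y$ and

$$
y_\ell=(a_\ell,c_\ell)=y_{\ell-1}+(y_{\ell-1}^\top Q_\ell y_{\ell-1})\,V_\ell^\top y_{\ell-1}.
$$

The next two lemmas assume the hypotheses of Theorem 2. We write $\propto$ for equality up to a nonzero constant factor.

***Factoring the Leading Term.***

**Lemma 5.** *We have $w(yy^\top)=q(\|a\|^2)\,c\,a$. Moreover,*

$$
PQ_1\propto P,\qquad \mathcal V_Le\propto e,\qquad y^\top H_\ell y\propto\|a\|^2\quad(1\le\ell\le L). \tag{6}
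$$

*Proof.* Take linearly independent $a,a'$. Let $A$ have first rows $a^\top$ and $\epsilon a'^\top$, and all other rows zero. Let $C=(c,0,\dots,0)^\top$ and $b=\epsilon a'$. This is a consistent prompt of rank two. Divide the hypothesis by $\epsilon$ and let $\epsilon\to0$. We obtain

$$
a'^\top w(yy^\top)=q(\|a\|^2)\,c\,a'^\top a ,
$$

which proves the first claim by continuity.

Comparing leading terms gives

$$
PQ_1y\,\varphi(y)\propto c\,\|a\|^{2t-2}\,a .
$$

So $\varphi$ divides $c\|a\|^{2t-2}a_i$ for every $i$. Since $n\ge2$, it divides $c\|a\|^{2t-2}$. The degrees are equal, so $\varphi\propto c\|a\|^{2t-2}$ and $PQ_1y\propto a$.

The form $\|a\|^2$ is irreducible over $\mathbb R$. By unique factorization, the linear factor in (5) is proportional to $c$, and each quadratic factor is proportional to $\|a\|^2$. Every $H_\ell$ occurs in (5) because $L\ge2$. ∎

***Peeling the Layers.*** Write $a\wedge x=ax^\top-xa^\top$. We use one elementary fact: if a linear map $M:\mathbb R^{n+1}\to\mathbb R^n$ satisfies $a\wedge My=0$ for all $y$, then $M$ is a multiple of $P$. Indeed, its last column is parallel to every $a$ and hence zero, and every $a$ is an eigenvector of the remaining block.

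**Lemma 6.** *We have $Q_\ell\propto J$ for all $\ell$. For $\ell<L$,*

$$
V_\ell=\begin{bmatrix}\alpha_\ell I_n&\xi_\ell\\0&\delta_\ell\end{bmatrix},\qquad\alpha_\ell\delta_\ell\ne0 . \tag{7}
$$

*Proof.* If $PQ\propto P$ and $y^\top Qy\propto\|a\|^2$, then the last row of $Q$ vanishes and $Q\propto J$. By (6), this applies to $Q_1$.

Now let $\ell<L$. Suppose that $Q_j=h_jJ$ with $h_j\neq0$ for $j\le\ell$, and that $V_j$ has the form (7) for $j<\ell$. Let $z(x)$ denote $T_{\ell+1}\cdots T_Le$ evaluated at $G_\ell=xx^\top$.

*Step 1: a parallelism identity.* For $j\le\ell$, the vector $a_{j-1}$ is a multiple of $a$. The range of $T_j-I$ therefore lies in the span of $(a,0)$. Since $w(yy^\top)$ is parallel to $a$, it follows that

$$
a_{\ell-1}\wedge Pz(y_\ell)=0 .
$$

The map $y\mapsto y_{\ell-1}$ has derivative $I$ at zero, so its image contains an open set. We may thus treat $y_{\ell-1}$ as a free variable, which we rename $y$:

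$$
a\wedge Pz(F(y))=0,\qquad F(y)=y+h_\ell\|a\|^2V_\ell^\top y . \tag{8}
$$

*Step 2: a gap in degrees.* Put $k=3^{L-\ell}-1$. The polynomial $z$ is even. Applying (5) to layers $\ell+1,\dots,L$ gives

$$
z(x)=Q_{\ell+1}x\,\psi(x)+(\text{terms of degree at most }k-2),
$$

where $\psi$ is homogeneous of degree $k-1$. At $x=\mathcal V_\ell^\top y$, the factors of $\psi$ become $y^\top\mathcal V_Le$ and forms $y^\top H_jy$. These are nonzero by (6). Hence $\psi(V_\ell^\top y)$ is a nonzero polynomial, and $\psi(F(y))$ has degree exactly $3k-3$.

By (8), however, the product

$$
\big[a\wedge PQ_{\ell+1}F(y)\big]\,\psi(F(y))
$$

has degree at most $3(k-2)+1=3k-5$. The bracket must therefore vanish. Its two homogeneous parts give

$$
PQ_{\ell+1}=hP,\qquad PQ_{\ell+1}V_\ell^\top=h'P
$$

for some scalars $h,h'$.

*Step 3: nondegeneracy.* If $h=0$, then $Q_{\ell+1}$ has rank at most one. This makes $y^\top H_{\ell+1}y$ a product of two linear forms, contrary to (6). So $h\ne0$ and $PV_\ell^\top=\alpha_\ell P$, which is the shape (7).

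If $\alpha_\ell=0$, then $V_\ell$ has rank at most one, and the same contradiction follows. The last row of $\mathcal V_\ell$ is $\delta_1\cdots\delta_\ell\,e^\top$, and $e^\top\mathcal V_Le\ne0$ by (6). Hence $\delta_\ell\ne0$.

Finally, $x=\mathcal V_\ell^\top y$ is an invertible change of variables with $Px\propto a$. So (6) gives $x^\top Q_{\ell+1}x\propto\|Px\|^2$. Together with $PQ_{\ell+1}\propto P$, this yields $Q_{\ell+1}\propto J$ and completes the induction. ∎

**Proof of Theorem 2.** Rescale each pair $(Q_\ell,V_\ell)$ so that $Q_\ell=J$. Write $V_\ell e=(\xi_\ell,-\gamma_\ell)$ for all $\ell$, and $\eta_\ell=-\alpha_\ell\ne0$ for $\ell<L$. It remains to show that every $\xi_\ell$ is zero.

Take $a=x\hat a$ with $\|\hat a\|=1$. Then $a_\ell=x_\ell\hat a$ for $\ell<L$, where $x_0=x$, and the recursions are

$$
x_\ell=x_{\ell-1}-\eta_\ell x_{\ell-1}^3,\qquad c_\ell=(1-\gamma_\ell x_{\ell-1}^2)\,c_{\ell-1}+x_{\ell-1}^3\,\hat a^\top\xi_\ell .
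$$

The last row of each $T_\ell$ is $e^\top$. Therefore $c_L=c-a^\top w=(1-x^2q(x^2))\,c$. Comparing the coefficient of $c$ and the constant term gives

$$
\prod_{\ell=1}^L(1-\gamma_\ell x_{\ell-1}^2)=1-x^2q(x^2), \tag{9}
$$

$$
\sum_{\ell=1}^Lx_{\ell-1}^3\,\hat a^\top\xi_\ell\prod_{j>\ell}(1-\gamma_jx_{j-1}^2)=0 . \tag{10}
$$

These polynomial identities also hold for complex $x$.

Suppose $\xi_1=\dots=\xi_{\ell-1}=0$ and $\ell<L$. Choose $x$ with $x_{\ell-1}^2=1/\eta_\ell$. Then $x_j=0$ for $j\ge\ell$, so (10) gives $\hat a^\top\xi_\ell=0$ for every $\hat a$. Thus $\xi_1=\dots=\xi_{L-1}=0$, and (10) then gives $\xi_L=0$. ∎

***Finishing the Argument.***

**Proof of Theorem 1(b).** Chebyshev EAGLE weights are optimal by part (a). Conversely, part (a) and Theorem 2 show that an optimal plain transformer has EAGLE weights, and that the product in (9) equals $r_L(x)$. We prove by induction on $L$ that this identity determines the step sizes.

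For $L=1$, it gives $\gamma_1=4/3$. For $L\ge2$, it reads

$$
r_L(x)=(1-\gamma_1x^2)\,p(x-\eta_1x^3),
$$

where $p$ is even of degree at most $M=3^{L-1}-1$. Since $\deg r_L=3M+2$, we have $\gamma_1\eta_1\ne0$ and $\deg p=M$. Put $g=1/\gamma_1$ and $g'=1/\eta_1$. As $x\to\infty$,

$$
r_L(x)\propto x^{3M+2}\,(1-gx^{-2})\,(1-g'x^{-2})^M\,\big(1+O(x^{-6})\big).
$$

Taking logarithms shows that $r_L$ determines both $g+Mg'$ and $g^2+Mg'^2$. By (3), one such factorization has $g=g'=3/4$. Every factorization therefore satisfies

$$
\big(g-\tfrac34\big)^2+M\big(g'-\tfrac34\big)^2=0 ,
$$

so $\eta_1=\gamma_1=4/3$.

By (3) again, $p(x_1)=r_{L-1}(3x_1)$. The variables $3x_\ell$ follow the same recursion with step sizes $\eta_\ell/9$ and $\gamma_\ell/9$. The induction hypothesis determines the remaining step sizes. ∎

### A.3 Gaussian Analysis

***Useful Definitions.*** We use two standard facts.

1. The empirical spectral moments of $S$ converge, in probability and in mean, to those of the law $\mu$ of $x^2$, where $x$ has density $\frac2\pi\sqrt{1-x^2}$ on $[-1,1]$ (Bai and Silverstein, 2010).
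2. For a polynomial of bounded degree in Gaussian variables, the $L^4$ norm is at most a dimension-free constant times the $L^2$ norm (Janson, 1997).

The orthonormal polynomials of $\mu$ are $p_j(x^2)=U_{2j}(x)$, where $U_{2j}$ is the Chebyshev polynomial of the second kind. They have $p_j(0)=(-1)^j$ and leading coefficient $4^j$. Define

$$
r_*=\frac1{t+1}\sum_{j=0}^t(-1)^jp_j,\qquad w_*=(I-r_*(S))v,\qquad f_*=b^\top w_* .
$$

Expansion in the $p_j$ shows that every $r$ of degree at most $t$ with $r(0)=1$ satisfies

$$
\|r\|_\mu^2=\frac1{t+1}+\|r-r_*\|_\mu^2 . \tag{11}
$$

**Lemma 7.** *If $f=f_n$ are polynomials of degree at most $m$ in $(A,b,C)$ with bounded risk, then*

$$
\mathbb E(f-f_*)^2\le\mathcal R_n(f)-\frac1{t+1}+o(1).
$$

*Proof.* First project $f$ onto the functions that are bilinear in $(b,v)$ for fixed $A$. Gaussian integration by parts gives $b^\top N(A)Av$, where $N(A)=\mathbb E_{b,v}\nabla_b\nabla_C^\top f$ has degree at most $m-2$.

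Next average over the maps $(A,b,v)\mapsto(O_1AO_2^\top,O_2b,O_2v)$ with Haar orthogonal $O_1,O_2$. Call the result $\bar f=b^\top\bar N(A)Av$. The two operations are commuting orthogonal projections in $L^2$, and both fix $D$ and $f_*$. Therefore

$$
\mathbb E(f-f_*)^2=\mathcal R_n(f)-\mathcal R_n(\bar f)+\mathbb E(\bar f-f_*)^2. \tag{12}
$$

We have $\bar N(O_1AO_2^\top)=O_2\bar N(A)O_1^\top$. Apply sign changes and permutations at $A=\operatorname{diag}(\sigma)$. They show that $\bar N(A)$ is diagonal, with entries $\sigma_i\,g(\sigma_i^2;(\sigma_j^2)_{j\ne i})$. Here $g$ has degree at most $t-1$ and is symmetric in its later arguments. Express those arguments through the power sums of all the $\sigma_j^2$. This gives

$$
I-\bar N(A)A=r_A(S),\qquad\deg r_A\le t,\quad r_A(0)=1,
$$

with coefficients depending on the spectrum. Consequently,

$$
\mathcal R_n(\bar f)=\mathbb E\,\tfrac1n\operatorname{tr}r_A(S)^2,\qquad \mathbb E(\bar f-f_*)^2=\mathbb E\,\tfrac1n\operatorname{tr}(r_A-r_*)(S)^2 .
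$$

Fix $\epsilon\in(0,1)$. By fact 1, with probability tending to one, $\frac1n\operatorname{tr}r(S)^2$ lies between $(1\pm\epsilon)\|r\|_\mu^2$ for all $r$ of degree at most $t$. On this event, (11) gives

$$
\tfrac1n\operatorname{tr}(r_A-r_*)(S)^2\le\frac{1+\epsilon}{1-\epsilon}\cdot\tfrac1n\operatorname{tr}r_A(S)^2-\frac1{t+1}.
$$

The complementary event contributes $o(1)$ to $\mathbb E(\bar f-f_*)^2$, by Cauchy–Schwarz and fact 2. Substitute into (12) and let $\epsilon\to0$. ∎

**Proof of Theorem 3(a).** The left side in Lemma 7 is nonnegative, and $1/(t+1)=2/(m+1)$. This proves the lower bound. By fact 1, the risk of Chebyshev EAGLE tends to

$$
\frac2\pi\int_{-\pi/2}^{\pi/2}\frac{\sin^2m\phi}{m^2\sin^2\phi}\,\cos^2\phi\,d\phi=\frac2m-\frac1{m^2}.
$$

The ratio of the two values is $1+(m-1)/(2m^2)$. ∎

***The Top-Degree Component.*** Write

$$
W=4S=I+\frac1n\sum_{i=1}^n\Xi_i,\qquad\Xi_i=g_ig_i^\top-I,
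$$

where the $g_i$ are independent standard Gaussian vectors. Expand a polynomial $\omega(W)$ of degree at most $t$ in the $\Xi_i$. Let $\omega^\circ$ collect the terms involving $t$ distinct indices. These terms are orthogonal to all the others, because the $\Xi_i$ are independent and centered. Hence $\mathbb E\|\omega\|^2\ge\mathbb E\|\omega^\circ\|^2$. Also, $\omega^\circ$ depends only on the degree-$t$ part of $\omega$.

**Lemma 8.** *Let $\omega=X_0WX_1\cdots X_{t-1}Wx$ and $\omega'=X_0'WX_1'\cdots X_{t-1}'Wx'$, with deterministic coefficients. Then*

$$
\mathbb E\langle\omega^\circ,\omega'^\circ\rangle=\langle x,x'\rangle\prod_{i=0}^{t-1}\frac{\operatorname{tr}(X_i^\top X_i')}n+O_t\Big(\frac{\|x\|\|x'\|}n\prod_i\|X_i\|_2\|X_i'\|_2\Big).
$$

*Proof.* Only pairs of terms with the same index set contribute. The left side therefore equals

$$
\frac{n(n-1)\cdots(n-t+1)}{n^{2t}}\sum_{\pi}\mathbb E\big\langle X_0\Xi_1\cdots X_{t-1}\Xi_tx,\;X_0'\Xi_{\pi(1)}\cdots X_{t-1}'\Xi_{\pi(t)}x'\big\rangle,
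$$

where $\pi$ ranges over permutations of $\{1,\dots,t\}$. Expand using

$$
\mathbb E\,\Xi_{jk}\Xi_{j'k'}=\delta_{jj'}\delta_{kk'}+\delta_{jk'}\delta_{kj'} .
$$

Each resulting term is a product of traces and one bilinear form in $x,x'$. Every trace contains a matrix from each word, so there are at most $t$ traces.

To have $t$ traces, each must contain exactly two matrices. The output index joins $X_0$ to $X_0'$. This forces $\pi(1)=1$ with the untransposed pairing, which in turn joins $X_1$ to $X_1'$. Continuing in this way leaves only the stated main term. Every other term has at most $t-1$ traces, each bounded by $n$ times the product of its operator norms. ∎

**Proof of Theorem 3(b).** Here $f=b^\top w$, so $\mathbb E(f-f_*)^2=\mathbb E\|w-w_*\|^2$. Condition on $v$, and put $K=[I_n\ \ v]$. Then $G_0=K^\top WK/4$.

By Lemma 4, the degree-$t$ part of $w$ is a word $X_0W\cdots X_{t-1}Wx$, with

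$$
X_0=PQ_1K^\top,\qquad X_i=KM_iK^\top,\qquad x=-4^{-t}K\mathcal V_Le .
$$

Each $X_i$ differs from the corresponding $\bar H_\ell$ or $\bar H_\ell^\top$ by a matrix of rank at most two. All norms are bounded by polynomials in $\|v\|$ that do not depend on $n$. These differences therefore contribute $o(1)$ in Lemma 8, also after averaging over $v$. The degree-$t$ part of $w_*$ is $\pm W^tv/(t+1)$.

Set

$$
\Lambda=\prod_\ell\Big(\frac{\|\bar H_\ell\|_F^2}n\Big)^{3^{L-\ell}},\qquad\Theta=\prod_\ell\tau_\ell^{\,3^{L-\ell}},
$$

and read $\Theta^2/\Lambda$ as zero if $\Lambda=0$. Lemma 8, followed by minimization over $x$, gives

$$
\begin{aligned}
\mathbb E\|w-w_*\|^2&\ge\mathbb E_v\Big[\Lambda\|x\|^2-\frac{2|\Theta\langle x,v\rangle|}{t+1}+\frac{\|v\|^2}{(t+1)^2}\Big]-o(1)\\
&\ge\frac{1-\Theta^2/\Lambda}{(t+1)^2}-o(1).
\end{aligned}
$$

Combining this with Lemma 7 and the assumed risk bound,

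$$
1-\frac{\Theta^2}\Lambda\le\frac{(m+1)^2}4\Big(\frac{2m-1}{m^2}-\frac2{m+1}\Big)+o(1)=\frac{m^2-1}{4m^2}+o(1).
$$

For large $n$, therefore, $\Theta^2/\Lambda\ge3/4$, and every $\tau_\ell$ is nonzero.

Let $\epsilon_\ell=\|\bar H_\ell-\tau_\ell I\|_F^2/(n\tau_\ell^2)$. Since $\|\bar H_\ell\|_F^2=n\tau_\ell^2(1+\epsilon_\ell)$,

$$
1+\sum_\ell3^{L-\ell}\epsilon_\ell\le\prod_\ell(1+\epsilon_\ell)^{3^{L-\ell}}=\frac\Lambda{\Theta^2}\le\frac43 .
$$

This is the claimed bound.

Finally, choosing $h_\ell=\sqrt{\eta_\ell}$ in (2) gives Chebyshev EAGLE weights of norm at most $3^L$. When $R\ge3^L$, global minimizers therefore satisfy the risk hypothesis. ∎
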